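# the exchange rate between pattern recognition and step-by-step reasoning

Claude

*Autonomous unpublished manuscript*

## abstract

A model can solve a problem with $T$ operations by matching it against the training data once, or by chaining many short matches. Nadgir, Balasubramanian and Chaudhari proposed that these strategies are the ends of a spectrum, along which the data requirement follows the number of edges in a De Bruijn graph. We prove such a law, with matching upper and lower bounds. Our reasoner takes $t$ steps, and each step pools a bounded number of bits from all training traces in an arbitrary, context-dependent way. This covers nearest neighbors, kernel regression and softmax attention over the corpus, with any chain-of-thought format and unlimited computation between steps. On a random task with $N$ states and $V$ operations, the number of traces required is $NV^{\lceil T/t\rceil}$, for each fixed value of the exponent and up to factors polynomial in the problem lengths. This is the number of De Bruijn edges that must be learned when a state is written every $\lceil T/t\rceil$ operations. Below this threshold no reasoner does appreciably better than chance, even on a yes/no question. The main ingredient is a new lower bound for pointer chasing: $t$ rounds of degree-$d$ queries can follow $td$ pointers and not one more. It holds for polynomially long chains, whereas bounds from multiparty communication become trivial at logarithmic length.

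## 1 introduction

Training data and reasoning steps can substitute for each other. A model that has seen every problem needs no reasoning, and a model that has seen every elementary operation can solve any problem one operation at a time. We ask what the best possible trade is between these two resources.

Nadgir et al. (2026) suggest an answer. If a trace restates the current state at regular intervals, it is a path on a De Bruijn graph, and a model that knows the edges can assemble paths it has never seen. They construct graphs whose edges are covered by few, short paths. They also find experimentally that the sample complexity of transformers grows as a power of the number of edges. Their theorems show that one strategy is economical, but leave open whether another does better. A model could pool weak evidence from the whole corpus, write hashes in place of states, or work on distant parts of a problem at once. If any of this helped, the edge count would describe only one way of writing traces.

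We show that none of it changes the exponent. The key observation is that, when data is scarce, almost every training trace shares only a few operations with the test problem. Every statistic pooled from the corpus is then a low-degree function of the unknown transitions. We prove that such a function can be informative about only a short list of transitions, and that this list is fixed before the function is evaluated.

**1. The number of De Bruijn edges is the sample complexity of reasoning.** Solving problems of length $T$ in $t$ steps takes about $NV^{\lceil T/t\rceil}$ traces (Theorems 1 and 2). The two ends are $NV^T$ for one-shot pattern recognition and $NV$ for fully step-by-step reasoning. In between, a lookup on a short window, trained on short traces, attains the optimal exponent.

**2. Low-degree queries cannot skip ahead on a long chain.** An algorithm that makes $t$ adaptive queries of degree $d$ learns almost nothing about pointer $td+1$ (Theorem 3). The permitted size of a query decreases only polynomially with the length of the chain. This is what lets the law apply to long reasoning traces.

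**3. The law extends to small vocabularies and higher-order attention.** With a fixed number of operations, the worst-case requirement is $N^{1\pm o(1)}V^{T/t}$ throughout the regime of polynomial data. If a step can combine $j$ traces at a time, the exponent becomes $\lceil T/(jt)\rceil$.

## 2 the number of de bruijn edges is the sample complexity of reasoning

Write $[n]=\{1,\dots,n\}$, and let $\log$ denote the logarithm in base 2.

**Tasks.** A task is a table $\delta:[N]\times[V]\to[N]$. A problem of length $T$ consists of a start state $p_0$ and operations $a_1,\dots,a_T$. Its states are $p_\ell=\delta(p_{\ell-1},a_\ell)$, and its answer is $g(p_T)$ for a fixed, known function $g$. The identity function asks for the final state, and a two-valued $g$ asks a yes/no question. Let $\mathrm{chance}(g)=\max_y|g^{-1}(y)|/N$. A problem is *uniform* if its start state and operations are independent and uniform. A task is *random* if its entries are independent and uniform.

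**Training data.** There are $S$ training problems, each of length at most $L$. The trace $z_i$ lists the $i$-th problem and all of its states. Other formats, such as traces with fewer states or paraphrased states, can be computed from $z_i$, so our lower bound covers them.

The training problems are drawn independently of the task and of the test problem. Each one is either uniform with a prescribed length, or is drawn so that it never repeats an operation. Their joint distribution is otherwise arbitrary, which allows designed curricula.

**Reasoners.** A pattern recognizer compares its context with each stored example and pools the results. We allow any comparison and any commutative, associative way of pooling.

**Definition 1.** A *reasoner with $t$ steps and width $w$* is given the test problem, all training problems and random coins. In each step it chooses a commutative monoid $(M,\oplus)$ with at most $2^w$ elements and functions $\varphi_1,\dots,\varphi_S$ from traces to $M$. It then receives
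$$\varphi_1(z_1)\oplus\cdots\oplus\varphi_S(z_S).$$
These choices, and the final output, may depend arbitrarily on everything it has been given or has received. The reasoner is fixed before the task is drawn.

Each of the following is a single step.

- Counting $n$-grams, or retrieving the nearest trace under any similarity measure. The pooling operation is addition or maximum.
- A layer of softmax attention from the context to separately encoded training traces. The numerators and denominators are sums over traces.
- Kernel ridge regression, including the infinite-width limit of a neural network (Jacot et al., 2018), fitted on the training problems with any labels computed from their traces. The prediction is a sum of labels whose coefficients depend only on the query and the training problems.

For sums in fixed-point arithmetic, $w$ is the total number of bits in the accumulators.

Now suppose that the state is written after every $k$ operations:
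$$p_0,\ a_1,\dots,a_k,\ p_k,\ a_{k+1},\dots,a_{2k},\ p_{2k},\ \dots$$
Operations are copied from the prompt, and each state is determined by the preceding $k+1$ tokens. The De Bruijn graph of these windows has
$$E_k=NV^k$$
edges that emit a state. The *De Bruijn reasoner* looks up one such edge in each step.

**Theorem 1.** *Fix any task and any problem of length $T$. Given $S$ independent uniform training problems of length $k$, the De Bruijn reasoner uses $\lceil T/k\rceil$ steps of width $\lceil\log(N+1)\rceil$ and fails with probability at most $\lceil T/k\rceil\, e^{-S/E_k}$.*

This is an elementary covering bound. Our main result is its converse.

**Theorem 2.** *Fix $k\ge1$, put $\gamma=1/(500k^3)$, and let $N$ be sufficiently large in terms of $k$. Suppose that $t(k-1)<T$ and $wT\le N^\gamma$. On a random task and an independent uniform test problem of length $T$, every reasoner with $t$ steps and width $w$ satisfies*
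$$\Pr[\text{correct}]\ \le\ \mathrm{chance}(g)+(LT)^{k+1}\sqrt{\frac{S}{E_k}}+\frac{T^2}{V}+N^{-\gamma}.$$

**Corollary 1.** *Let $k=\lceil T/t\rceil$ be fixed and let $N$ be sufficiently large. Assume that $\mathrm{chance}(g)\le1/2$, $V\ge10T^2$, $L\ge k$ and $\lceil\log(N+1)\rceil\le w\le N^\gamma/T$. Let $S^*$ be the fewest traces with which some choice of training problems and some reasoner with $t$ steps and width $w$ reach accuracy $0.9$ on a random task. Then*
$$\frac{NV^{\lceil T/t\rceil}}{25\,(LT)^{2k+2}}\ \le\ S^*\ \le\ \left\lceil NV^{\lceil T/t\rceil}\ln(10t)\right\rceil .$$

The proofs are in Appendix B. When $T$ and $L$ are fixed, $S^*=\Theta(E_k)$. When they are $N^{o(1)}$, $S^*=E_k^{1\pm o(1)}$. Thus each factor of $V$ in the training data buys one more operation per reasoning step. In this range, longer training traces, richer formats and attention to the full context leave the exponent unchanged.

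The intuition for Theorem 2 is as follows. If $S\ll E_k$, the traces that share $k$ or more operations with the test problem visit few states, and the test path misses them. Every other trace involves at most $k-1$ relevant entries of the table. It is therefore plausible that a step advances by at most $k-1$ operations. Counting traces does not prove this, because one pooled value can depend on every entry of the table and correlate entries far apart on the path. The next section handles this difficulty.

**Remark 1 (What is outside the model?).** Some limit on width is necessary. With $w$ of order $TN\log N$, one step can retrieve every relevant entry from about $NV\log(NT)$ traces, after which the reasoner can run the task internally. For the same reason, the theorem does not apply to a network that stores the table in learned weights and composes entries across its layers. We have not optimized $\gamma$. Tasks with special structure may also be easier than random ones.

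## 3 low-degree queries cannot skip ahead on a long chain

Let $x$ be drawn from the uniform measure $\mu$ on $[q]^n$, where $q\ge2$. A *query of degree $d$ and width $w$* is a function
$$F(x)=\bigoplus_{J\subseteq[n],\ |J|\le d}F_J(x_J)$$
with values in a commutative monoid of size at most $2^w$. A tuple of degree-$d$ polynomials over a finite field is an example.

A *chain* of length $T$ reads distinct coordinates $i_1,\dots,i_T$ and sees the symbols $\sigma_\ell=x_{i_\ell}$. Each $i_\ell$ is a fixed function of $\sigma_1,\dots,\sigma_{\ell-1}$. The chain *spreads* at $x$ if, for every $0\le\ell\le T-d-1$, the $q^d$ continuations of $\sigma_1,\dots,\sigma_\ell$ by $d$ symbols lead to $q^d$ different coordinates $i_{\ell+d+1}$.

The basic example is a random walk rule on a De Bruijn graph. The coordinate $i_\ell$ consists of the position $\ell$ and the last $d$ symbols, padded at the start, and $x$ specifies the next symbol. This chain spreads at every $x$.

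One query of degree $d$ can return the next $d$ symbols of a chain, so $t$ queries can return $td$ symbols. The next theorem shows that they cannot predict one more.

**Theorem 3.** *Let $d,w\ge1$ and $T>td$, and let $W\ge\max\{32d,\ wt+(T+1)\log q\}$ be an integer. Suppose that an algorithm makes $t$ adaptive queries of degree $d$ and width $w$, is then shown $\sigma_1,\dots,\sigma_{T-1}$, and outputs a set $A\subseteq[q]$. Then*
$$\Pr[\sigma_T\in A]\ \le\ \frac{\mathbb E|A|}{q}+\frac8W+\frac{W^{25d^2}}{\sqrt q}+\Pr[\text{the chain does not spread}].$$

The proof tracks everything that a query could reveal in hindsight.

**Definition 2.** A pair $(i,a)\in[n]\times[q]$ is *exposed* by $F$ if there are a value $y$ and a subcube $C$, fixing at most $W$ coordinates other than $i$, such that the event $G=\{F=y\}\cap C$ satisfies
$$\mu(G)\ge2^{-W}\qquad\text{and}\qquad\mu(x_i=a\mid G)\ge\frac{1+8/W}{q}.$$

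**Lemma 1.** *Let $d\ge1$ and let $W\ge32d$ be an integer. A query of degree $d$ and width at most $W$ exposes at most $W^{22d^2}q^{d+1/2}$ pairs.*

The bound does not depend on $n$. It is also polynomial in $W$, although exposure ranges over exponentially many values and subcubes. Low degree is essential here: a one-bit function that reads $(i,a)$ from a few address coordinates and tests whether $x_i=a$ exposes almost every pair.

Lemma 1 gives the speed limit because $d+1/2<d+1$. The pairs exposed by the first $r$ queries are determined before the $r$-th answer arrives. Over the next $d+1$ unpredictable symbols, the chain can reach $q^{d+1}$ different pairs, so it is unlikely to land on an exposed one. We apply the lemma afresh in each round, to all queries made so far. The losses therefore add across rounds.

To prove the lemma, we hide a random set of coordinates and place the others on a random grid. The grid has exponentially many points, enough to estimate the probability of a very rare event. Since $F$ has low degree, its values on the whole grid have a short description. Many exposed pairs would let us extract more information about the hidden coordinates than this description contains. Appendix A gives the details.

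## 4 the law extends to small vocabularies and higher-order attention

Corollary 1 assumes many operations. When $V$ is fixed, polynomial amounts of data correspond to windows of logarithmic length, and the same exchange rate holds in the worst case over tasks.

**Corollary 2.** *Fix $V\ge2$, $K>0$ and $0<\varepsilon<1$. There is $\gamma'>0$ such that, for all large $N$, some distribution over tasks with a common set of at most $N$ states has the following property. Suppose that the training and test problems are uniform, that $w,L,T\le N^{\gamma'}$, that $T\ge\log_VN$, and that $T/t\le K\log_VN$. If*
$$S\le N^{1-\varepsilon}\,V^{T/t},$$
*then every reasoner with $t$ steps and width $w$ names the final state with probability at most $N^{-\gamma'}$.*

By Theorem 1, $O(NV^{T/t}\log(2t))$ traces suffice for every task. The best attainable speed is therefore $\log_V(S/N)\pm o(\log N)$ operations per step.

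A step may also compare training traces with one another, as in higher-order attention (Sanford et al., 2023). A reasoner has *order $j$* if each step pools terms $\varphi_{i_1\dots i_j}(z_{i_1},\dots,z_{i_j})$ over all $j$-tuples of traces.

**Corollary 3.** *Fix $j,k\ge1$. Theorem 2 holds for reasoners of order $j$ under the hypothesis $tj(k-1)<T$, with $\gamma=1/(500j^3k^3)$ and $N$ sufficiently large in terms of $j$ and $k$. The guarantee of Theorem 1 is attained in $\lceil T/(jk)\rceil$ steps of order $j$.*

So the sample complexity is about $NV^{\lceil T/(jt)\rceil}$. One step of order $j$ is worth $j$ ordinary steps and no more.

## 5 related work and discussion

**Data versus reasoning length.** The question, the De Bruijn description and periodic state emission come from Nadgir et al. (2026). Prystawski et al. (2023) show that chaining helps when the training data is local. Malach (2024) constructs a trade-off between the complexity of a next-token predictor and the number of intermediate tokens for parities. Joshi et al. (2025) and Hanneke et al. (2026) compare learning a given class of generators with and without its intermediate tokens. Wang et al. (2025) and Giapitzakis et al. (2025) prove statistical-query lower bounds for composition when intermediate states are hidden. In Theorem 2 all training states are visible, and the bound ranges over all ways of using a given number of steps at test time.

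Yao et al. (2025) train transformers without chain of thought on a closely related task. They observe that the required data grows exponentially with the number of hops. This resembles the case $t=1$ of our law, although their networks fall outside Definition 1.

**Pointer chasing.** Round lower bounds for two parties hold for long chains (Nisan and Wigderson, 1993; Yehudayoff, 2020; Mao et al., 2024) and have been applied to transformers (Peng et al., 2024). They cover statistics that are sums over single table entries, which is the case $d=1$. Their proofs use the fact that conditioning on messages preserves a product structure. This fails when one trace touches several parts of the chain.

Queries of higher degree can be simulated in the number-on-the-forehead model (Håstad and Goldmann, 1991), which Eitan et al. (2026) recently used to study retrieval in hybrid sequence models. The closest result to Theorem 3 is that of Viola and Wigderson (2009). For a tree with $n$ nodes and a fixed number $T$ of layers, they prove a one-way communication bound of order $n^{1/(T-1)}$. Their result remains nontrivial up to $T=(\log n)^{1/2-\varepsilon}$ and yields speed limits for short chains. Their model is more general than ours, but a bound of this form says nothing once $T$ exceeds $\log n$. Theorem 3 allows both the length and the width to be $n^{\Omega_d(1)}$. We do not know whether this extends to general number-on-the-forehead protocols.

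**Origins of the techniques.** Definition 1 is an adaptive version of symmetric aggregation in distributed computing (Feldman et al., 2010). Describing many evaluations by a few messages on a grid is an idea from simultaneous-message lower bounds (Pudlák et al., 1997; Babai et al., 2003). Lemma 2 is a hypercontractive inequality for the erasure channel (Ahlswede and Gács, 1976; Nair and Wang, 2016), and we prove the form we need. The fractional moment in Lemma 3 follows Gallager (1965). To our knowledge, Lemma 1 and its use across rounds are new.

**Interpretation.** Our model does not assume that a reasoner keeps a state or uses a short window. Nevertheless, a reasoner that does both attains the optimal exponent along the spectrum. For generic tasks and pooling-based inference, the De Bruijn edge count is thus a property of the task and the step budget. The trade-off with robustness to perturbations, which Nadgir et al. also observe, is a separate question that we do not address.

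## references

- R. Ahlswede and P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Annals of Probability*, 1976.
- L. Babai, A. Gál, P. Kimmel and S. Lokam. Communication complexity of simultaneous messages. *SIAM Journal on Computing*, 2003.
- Y. Eitan, G. Yehudai and H. Maron. Improving the expressive power of hybrid sequence models via multi-hop retrieval. arXiv:2610.25250, 2026.
- J. Feldman, S. Muthukrishnan, A. Sidiropoulos, C. Stein and Z. Svitkina. On distributing symmetric streaming computations. *ACM Transactions on Algorithms*, 2010.
- R. Gallager. A simple derivation of the coding theorem and some applications. *IEEE Transactions on Information Theory*, 1965.
- G. Giapitzakis, K. Fountoulakis, E. Nichani and J. D. Lee. On the statistical query complexity of learning semiautomata: a random walk approach. arXiv:2510.04115, 2025.
- S. Hanneke, I. Mehalel and S. Moran. Sample complexity of autoregressive reasoning: chain-of-thought vs. end-to-end. arXiv:2604.12013, 2026.
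- J. Håstad and M. Goldmann. On the power of small-depth threshold circuits. *Computational Complexity*, 1991.
- A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*, 2018.
- N. Joshi, G. Vardi et al. A theory of learning with autoregressive chain of thought. arXiv:2503.07932, 2025.
- E. Malach. Auto-regressive next-token predictors are universal learners. *ICML*, 2024.
- X. Mao, G. Yang and J. Zhang. Gadgetless lifting beats round elimination: improved lower bounds for pointer chasing. arXiv:2411.10996, 2024.
- A. Nadgir, V. Balasubramanian and P. Chaudhari. The dichotomy between pattern recognition and step-by-step reasoning. arXiv:2610.09186, 2026.
- C. Nair and Y. N. Wang. Evaluating hypercontractivity parameters using information measures. *ISIT*, 2016.
- N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 1993.
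- B. Peng, S. Narayanan and C. Papadimitriou. On limitations of the transformer architecture. *COLM*, 2024.
- B. Prystawski, M. Y. Li and N. Goodman. Why think step by step? Reasoning emerges from the locality of experience. *NeurIPS*, 2023.
- P. Pudlák, V. Rödl and J. Sgall. Boolean circuits, tensor ranks, and communication complexity. *SIAM Journal on Computing*, 1997.
- C. Sanford, D. Hsu and M. Telgarsky. Representational strengths and limitations of transformers. *NeurIPS*, 2023.
- E. Viola and A. Wigderson. One-way multiparty communication lower bound for pointer jumping with applications. *Combinatorica*, 2009.
- Z. Wang, E. Nichani, A. Bietti, A. Damian, D. Hsu, J. D. Lee and D. Wu. Learning compositional functions with transformers from easy-to-hard data. *COLT*, 2025.
- Y. Yao, Y. Du, D. Zhu, M. Hahn and A. Koller. Language models can learn implicit multi-hop reasoning, but only if they have lots of training data. arXiv:2505.17923, 2025.
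- A. Yehudayoff. Pointer chasing via triangular discrimination. *Combinatorics, Probability and Computing*, 2020.

## A mathematical results about low-degree queries

For a function $f$ on $[q]^n$ and a set $J\subseteq[n]$, let $f_J=\mathbb E[f\mid x_J]$. All norms are taken with respect to probability measures. For $0<\alpha\le1$ and $u\ge0$, put
$$\psi_\alpha(u)=u^{1+\alpha}-1-(1+\alpha)(u-1).$$
Then $\psi_\alpha(1)=\psi_\alpha'(1)=0$ and $\psi_\alpha''(u)=\alpha(1+\alpha)u^{\alpha-1}$. In particular $\psi_\alpha\ge0$, and $\psi_\alpha(u)\ge\alpha(1-u)^2/2$ for $u\le1$. If $Z\ge0$ has mean 1, then $\mathbb E\psi_\alpha(Z)=\mathbb EZ^{1+\alpha}-1$.

### A.1 a random grid samples rare events

**Lemma 2.** *Let $0<\beta\le\alpha\le1$, and let $J$ contain each coordinate independently with probability $\rho\le\beta/(2q^\alpha)$. Every $f\ge0$ on $[q]^n$ satisfies*
$$\mathbb E_J\,\mathbb E_x\,f_J^{1+\alpha}\le\|f\|_{1+\beta}^{1+\alpha}.$$

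*Proof.* First let $n=1$, and normalize so that $\mathbb Ef=1$. Then $0\le f\le q$. On $(0,q]$ we have $\psi_\alpha''\le(2q^\alpha/\beta)\psi_\beta''$. Integrating twice from 1 gives $\rho\psi_\alpha\le\psi_\beta$ on $[0,q]$. Hence
$$(1-\rho)+\rho\,\mathbb Ef^{1+\alpha}=1+\rho\,\mathbb E\psi_\alpha(f)\le1+\mathbb E\psi_\beta(f)=\|f\|_{1+\beta}^{1+\beta}\le\|f\|_{1+\beta}^{1+\alpha},$$
where the last step uses $\|f\|_{1+\beta}\ge1$.

Give $[q]\cup\{*\}$ the measure with mass $1-\rho$ at $*$ and $\rho/q$ at each other point. Define $Pf(a)=f(a)$ for $a\in[q]$, and $Pf(*)=\mathbb Ef$. We have shown that $\|Pf\|_{1+\alpha}\le\|f\|_{1+\beta}$ for $f\ge0$. The lemma is the same statement for $P^{\otimes n}$.

Let $h$ be the result of applying $P$ to $f$ in coordinates $2,\dots,n$. The case $n=1$, Minkowski's integral inequality and induction on $n$ give, in that order,
$$\|P^{\otimes n}f\|_{1+\alpha}\le\big\|\,\|h\|_{1+\beta;\,\text{first}}\big\|_{1+\alpha;\,\text{rest}}\le\big\|\,\|h\|_{1+\alpha;\,\text{rest}}\big\|_{1+\beta;\,\text{first}}\le\|f\|_{1+\beta}.\qquad\blacksquare$$

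Fix $d\ge1$ and an integer $W\ge32d$, and set
$$\alpha=\frac1{2d},\qquad m=\lceil4W^6q^\alpha\rceil,\qquad Q=(mW^4)^{2d}.$$
A *random grid* is built as follows.

1. Assign each coordinate independently and uniformly to one of the groups $0,1,\dots,m$.
2. Draw one uniform assignment of values to the coordinates of group 0.
3. For each group $b\in[m]$, draw $Q$ independent uniform assignments to its coordinates.

For $s\in[Q]^m$, let $x(s)$ be the point that uses the single assignment on group 0 and the $s_b$-th assignment on each group $b\ge1$. Given the groups, each $x(s)$ is uniform on $[q]^n$.

**Lemma 3.** *If $\mu(G)\ge2^{-W}$, then with probability at least $1-1/W$, the fraction of $s$ with $x(s)\in G$ is at least $(1-1/W)\,\mu(G)$.*

*Proof.* Let $f=\mathbf 1_G/\mu(G)$ and $Z=Q^{-m}\sum_sf(x(s))$, so that $\mathbb EZ=1$. Fix $s^0\in[Q]^m$ and write $x^0=x(s^0)$. By symmetry,
$$\mathbb EZ^{1+\alpha}=\mathbb E[f(x^0)Z^\alpha].$$

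Split $Z=\sum_{U\subseteq[m]}Z_U$, where $Z_U$ collects the terms in which $s$ agrees with $s^0$ exactly on $U$. Let $J(U)$ be the union of group 0 and the groups in $U$. There are at most $Q^{m-|U|}$ such terms, and each uses assignments independent of $x^0$ outside $J(U)$. Therefore
$$\mathbb E[Z_U\mid\text{groups},x^0]\le Q^{-|U|}f_{J(U)}(x^0).$$
The function $u\mapsto u^\alpha$ is subadditive and concave, and $\mathbb E[f\,f_J^\alpha]=\mathbb Ef_J^{1+\alpha}$. It follows that
$$\mathbb EZ^{1+\alpha}\le\sum_{U\subseteq[m]}Q^{-\alpha|U|}\;\mathbb Ef_{J(U)}^{1+\alpha}.$$

We bound the last expectation in two cases.

1. Suppose $|U|\le W$. Then $J(U)$ contains each coordinate independently with probability $(|U|+1)/(m+1)\le1/(2W^5q^\alpha)$. Apply Lemma 2 with $\beta=W^{-5}$. Since $\mathbb Ef^{1+\beta}=\mu(G)^{-\beta}\le2^{1/W^4}$, we get $\mathbb Ef_{J(U)}^{1+\alpha}\le4^{1/W^4}$.
2. Suppose $|U|>W$. Since $f\le2^W$ and $\mathbb Ef=1$, we get $\mathbb Ef_{J(U)}^{1+\alpha}\le2^{\alpha W}\le2^{|U|}$.

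Using $Q^\alpha=mW^4$, we conclude that
$$\mathbb EZ^{1+\alpha}\le4^{1/W^4}\,(1+2Q^{-\alpha})^m\le e^{4/W^4}\le1+\frac8{W^4}.$$
Markov's inequality for $\psi_\alpha(Z)$ now gives
$$\Pr[Z<1-1/W]\le\frac{8/W^4}{\alpha/(2W^2)}=\frac{32d}{W^2}\le\frac1W.\qquad\blacksquare$$

### A.2 a low-degree query exposes few pairs

*Proof of Lemma 1.* Let $I$ be the set of exposed pairs, and put $\lambda=1/W$. For each $(i,a)\in I$, fix a witness $G_{i,a}=\{F=y_{i,a}\}\cap C_{i,a}$. By Bayes' rule,
$$\mu(G_{i,a}\mid x_i=a)\ge(1+8\lambda)\,\mu(G_{i,a}).\tag{1}$$

Draw a random grid. Let $B$ be group 0 and let $v\in[q]^B$ be its assignment. Let $R$ denote the groups together with all the other assignments. Given $R$, the vector $v$ is uniform.

**A short description of $F$ on the grid.** For every $U\subseteq[m]$ with $|U|\le d-1$ and every $s_U\in[Q]^U$, record one element of the monoid. This element pools the terms $F_J$ for which $J$ meets $B$ and $J\setminus B$ meets exactly the groups in $U$. The terms are evaluated at $v$ and at the assignments selected by $s_U$. Call the resulting list $\xi$. It has at most $(1+mQ)^{d-1}$ entries, so its number $\Gamma$ of possible values satisfies
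$$\ln\Gamma\le W(1+mQ)^{d-1}.\tag{2}$$

A term that meets $B$ has at most $d-1$ other coordinates, so it is accounted for in $\xi$. The other terms do not depend on $v$. Since pooling is commutative and associative, $(R,\xi)$ determines $F(x(s))$ for every $s$.

**A test for each pair.** Say that $(i,a)\in I$ *passes* if $C_{i,a}$ fixes no coordinate of $B$, and the fraction of $s$ with $x(s)\in G_{i,a}$ is at least $(1-\lambda)\,\mu(G_{i,a}\mid x_i=a)$. Whether a pair passes is determined by $(R,\xi)$.

Given $i\in B$, this fraction has mean $\mu(G_{i,a})$. By Markov's inequality, (1) and $\lambda\le1/32$,
$$\Pr[\text{pass}\mid i\in B]\le\frac1{(1-\lambda)(1+8\lambda)}\le1-5\lambda.\tag{3}$$

Given both $i\in B$ and $v_i=a$, the other $n-1$ coordinates form a random grid. Apply Lemma 3 to the slice of $G_{i,a}$ at $x_i=a$, whose measure is at least $2^{-W}$ by (1). The set $B$ meets the coordinates fixed by $C_{i,a}$ with probability at most $W/(m+1)\le\lambda$. Hence
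$$\Pr[\text{pass}\mid i\in B,\ v_i=a]\ge1-2\lambda.\tag{4}$$

**Counting information.** For $i\in B$, let $A_i$ be the set of values $a$ such that $(i,a)$ is in $I$ and passes. Put
$$X=\sum_{i\in B}\mathbf 1[v_i\in A_i],\qquad Y=\sum_{i\in B}\frac{|A_i|}q,\qquad\theta=\frac{|I|}{q(m+1)}.$$
Summing (3) and (4) over $I$ gives $\mathbb EX\ge(1-2\lambda)\theta$ and $\mathbb EY\le(1-5\lambda)\theta$.

Fix $R$ and one possible value of $\xi$, and consider the sets $A_i$ that they determine. For these fixed sets and a uniform $v$,
$$\mathbb E_v\big[(1+\lambda)^Xe^{-\lambda Y}\big]=\prod_{i\in B}\Big(1+\frac{\lambda|A_i|}q\Big)e^{-\lambda|A_i|/q}\le1.$$
The quantity at the true value of $\xi$ is at most the sum over all possible values. So the true $X$ and $Y$ satisfy $\mathbb E[(1+\lambda)^Xe^{-\lambda Y}]\le\Gamma$. By Jensen's inequality and $\ln(1+\lambda)\ge\lambda(1-\lambda)$,
$$\ln\Gamma\ge\lambda\theta\big[(1-\lambda)(1-2\lambda)-(1-5\lambda)\big]\ge2\lambda^2\theta.$$

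Together with (2), this gives $|I|\le q(m+1)W^3(1+mQ)^{d-1}$. Finally, $m+1\le W^7q^\alpha$ and $Q\le W^{22d}q$, so
$$|I|\le W^{10+(22d+7)(d-1)}\,q^{d(1+\alpha)}\le W^{22d^2}q^{d+1/2}.\qquad\blacksquare$$

### A.3 each query advances by at most $d$ symbols

*Proof of Theorem 3.* By averaging over its coins, we may assume that the algorithm is deterministic.

Let the *cell* $G_{r,\ell}(x)$ be the set of inputs that have the same first $r$ answers and the same first $\ell$ symbols as $x$. Call $x$ *typical* if $\mu(G_{t,T}(x))\ge2^{-W}$. Then all cells of $x$ have measure at least $2^{-W}$. There are at most $2^{wt}q^T$ cells $G_{t,T}$, so $x$ is atypical with probability at most $1/q$.

Call position $\ell$ *$r$-predictable* at $x$ if
$$\mu(G_{r,\ell}(x))\ge\frac{1+8/W}q\,\mu(G_{r,\ell-1}(x)).$$
No position is 0-predictable, because the chain reads distinct coordinates.

The first $r-1$ answers determine the first $r$ queries. Their tuple $F_{\le r}$ is a single query of degree $d$ and width at most $W$, with values in the product monoid. Let $I_r$ be its set of exposed pairs. Thus $I_r$ depends only on the first $r-1$ answers, and Lemma 1 bounds its size.

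The cell $G_{r,\ell-1}(x)$ is the intersection of a level set of $F_{\le r}$ with the subcube that fixes $i_1,\dots,i_{\ell-1}$. Therefore
$$x\text{ is typical and }\ell\text{ is }r\text{-predictable}\quad\Longrightarrow\quad(i_\ell,\sigma_\ell)\in I_r.\tag{5}$$

Call $x$ *bad* if it is typical, the chain spreads at $x$, and for some $r\le t$ a position $\ell>rd$ is $r$-predictable. Assign to each bad $x$ such a pair $(r,\ell)$ with $r$ minimal. Then $r\ge1$. The positions $\ell-d,\dots,\ell$ all exceed $(r-1)d$, so none of them is $(r-1)$-predictable. Since $(1+8/W)^{d+1}\le2$,
$$\mu(G_{r-1,\ell}(x))\le2q^{-(d+1)}\,\mu(G_{r-1,\ell-d-1}(x)).\tag{6}$$

Fix $(r,\ell)$ and a cell $G=G_{r-1,\ell-d-1}$ that contains a bad input assigned to $(r,\ell)$. The set $I_r$ is constant on $G$. By spreading, different values of $(\sigma_{\ell-d},\dots,\sigma_\ell)$ give different pairs $(i_\ell,\sigma_\ell)$ on $G$. By (5), the bad inputs in $G$ assigned to $(r,\ell)$ lie in at most $|I_r|$ cells $G_{r-1,\ell}$. By (6), their total measure is at most
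$$2|I_r|\,q^{-(d+1)}\mu(G)\le2W^{22d^2}q^{-1/2}\mu(G).$$

Sum over $G$ and over the at most $tT\le W^2$ pairs $(r,\ell)$. The probability that $x$ is bad or atypical is at most
$$2W^{22d^2+2}q^{-1/2}+1/q\le W^{25d^2}q^{-1/2}.$$

If $x$ is typical and not bad, and the chain spreads at $x$, then position $T>td$ is not $t$-predictable. The output $A$ is constant on each cell $G_{t,T-1}$. So the probability that $\sigma_T\in A$ while $T$ is not $t$-predictable is at most
$$(1+8/W)\,\frac{\mathbb E|A|}q\le\frac{\mathbb E|A|}q+\frac8W.$$
Adding the exceptional events proves the theorem. $\blacksquare$

## B proofs of the sample-complexity theorems and corollaries

*Proof of Theorem 1.* Cut the test problem into blocks of $k$ operations, the last of which may be shorter. At the start of a block, let $p$ be the current state. Define $\varphi_i(z_i)=0$ unless training problem $i$ starts at $p$ and begins with this block. In that case let $\varphi_i(z_i)$ be the state that the trace reaches at the end of the block. Pool by taking the maximum in $\{0,\dots,N\}$.

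Each training problem matches a given block of the true path with probability at least $1/E_k$. So a given block is unmatched with probability at most $e^{-S/E_k}$. A union bound over the blocks finishes the proof. $\blacksquare$

*Proof of Theorem 2.* Put
$$d=k-1,\qquad q=\lfloor N^{1/(4k)}\rfloor,\qquad W=\lceil N^{2\gamma}\rceil.$$
The test operations are distinct except with probability at most $T^2/V$. We work on the event that they are distinct. Let $H=[N]\times\{a_1,\dots,a_T\}$ be the set of table entries in their columns.

**The test path avoids traces with large overlap.** Call a training problem *deep* if at least $k$ of its positions carry an operation of the test problem. For either permitted kind of training problem, any $k$ given positions do so with probability at most $(T/V)^k$. So a problem is deep with probability at most $(LT/V)^k$. Let $D$ be the set of table entries used by deep traces. Then
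$$\mathbb E|D|\le SL\,(LT/V)^k.$$

Condition on the task, the training problems and the test operations. This fixes $D$, and $p_0$ is still uniform. Let $\pi_\ell$ be the conditional distribution of $p_\ell$, and let $c_\ell=\sum_p\pi_\ell(p)^2$. By Cauchy–Schwarz, the entry $(p_{\ell-1},a_\ell)$ lies in $D$ with conditional probability at most $\sqrt{|D|\,c_{\ell-1}}$.

The quantity $c_{\ell-1}$ is the probability that two independent start states have merged after $\ell-1$ operations. For distinct operations, its mean over the task is at most $\ell/N\le T/N$. Applying Cauchy–Schwarz again and summing over $\ell$, the probability that the operations are distinct and the test path uses an entry of $D$ is at most
$$T\sqrt{\frac{T\,\mathbb E|D|}N}\le(LT)^{k+1}\sqrt{\frac S{E_k}}.\tag{7}$$

**Each step is a low-degree query.** Generate the random task as $\delta(e)=\Lambda_e(u_e)$. Here each $\Lambda_e:[q]\to[N]$ is a list of $q$ independent uniform states, each $u_e\in[q]$ is a uniform selector, and all lists and selectors are independent.

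Let $\mathcal K$ consist of the reasoner's coins, the training and test problems, all the lists, and the selectors $u_e$ with $e\notin H$ or $e\in D$. The set $D$ is found by reading selectors one at a time along the deep problems. Hence, given $\mathcal K$, the unread selectors in $H\setminus D$ are independent and uniform. Define $x\in[q]^H$ to equal $u$ on $H\setminus D$, and give it fresh uniform values on $H\cap D$. Then $x$ is uniform given $\mathcal K$.

Fix $\mathcal K$. The deep traces are now constants. Every other trace can be computed by following its problem and reading $x_e$ whenever an entry $e\in H\setminus D$ is needed. This is a decision tree of depth at most $d$. So $\varphi_i(z_i)$ is obtained by pooling one term per leaf. The term equals the value of $\varphi_i$ at that leaf if $x$ reaches it, and equals the identity of the monoid otherwise. Each term depends on at most $d$ coordinates. Every step of the reasoner is therefore a query to $x$ of degree $d$ and width $w$.

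**The test path is a spreading chain.** Put $p'_0=p_0$ and
$$i_\ell=(p'_{\ell-1},a_\ell),\qquad\sigma_\ell=x_{i_\ell},\qquad p'_\ell=\Lambda_{i_\ell}(\sigma_\ell).$$
Given $\mathcal K$, this is a chain. Outside the event bounded in (7), $p'_\ell=p_\ell$ for every $\ell$.

Given only the test problem, the lists and $x$ are independent and uniform, and $p'_\ell$ depends only on the columns $a_1,\dots,a_\ell$. Follow two different strings of $d$ symbols from $p'_\ell$. Where they first differ, they use independent list entries, and they continue to do so until their states coincide. So they end at the same state with probability at most $d/N$. A union bound gives
$$\Pr[\text{the chain does not spread}]\le Tdq^{2d}/N.\tag{8}$$

**The answer is unpredictable.** Let $\hat y$ be the reasoner's output, and put
$$A=\{\sigma\in[q]:\ g(\Lambda_{i_T}(\sigma))=\hat y\}.$$
Given $\mathcal K$, this set is determined by the $t$ answers and by $\sigma_1,\dots,\sigma_{T-1}$. If $p'_T=p_T$ and the reasoner is correct, then $\sigma_T\in A$.

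The coordinate $i_T$ is determined by the earlier columns, so $\Lambda_{i_T}$ is a list of $q$ independent uniform states. The empirical frequencies of the values of $g$ on this list have variances that sum to at most $1/q$. Their largest deviation therefore has mean at most $q^{-1/2}$, and
$$\mathbb E|A|/q\le\mathrm{chance}(g)+q^{-1/2}.\tag{9}$$

If $k=1$, the answers do not depend on $x$, so $\Pr[\sigma_T\in A]=\mathbb E|A|/q$. If $k\ge2$, then $t<T$, and $wT\le N^\gamma$ implies that $W$ meets the hypothesis of Theorem 3 for large $N$. Apply that theorem given $\mathcal K$, and average over $\mathcal K$. In both cases, (8) and (9) give
$$\Pr[\sigma_T\in A]\le\mathrm{chance}(g)+q^{-1/2}+\frac8W+\frac{W^{25d^2}}{\sqrt q}+\frac{Tdq^{2d}}N.$$

Up to constants depending on $k$, the four error terms are at most $N^{-1/(8k)}$, $N^{-2\gamma}$, $N^{-1/(40k)}$ and $N^{\gamma-1/2}$. For the third we used $50\gamma k^2=1/(10k)$. Their sum is below $N^{-\gamma}$ for large $N$. Adding (7) and $T^2/V$ completes the proof. $\blacksquare$

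*Proof of Corollary 1.* For $k=\lceil T/t\rceil$ we have $\lceil T/k\rceil\le t$ and $t(k-1)<T$. Theorem 1 gives the upper bound. For large $N$ we have $N^{-\gamma}\le0.1$. By Theorem 2, accuracy $0.9$ then forces $(LT)^{k+1}\sqrt{S/E_k}\ge0.2$, which is the lower bound. $\blacksquare$

*Proof of Corollary 2.* Let $b=\lfloor(\varepsilon/8)\log_VN\rfloor$, $V'=V^b$ and $N'=\lfloor N/V'\rfloor$. Then $N^{\varepsilon/8}/V\le V'\le N^{\varepsilon/8}$. Draw a random task $\delta'$ with $N'$ states and $V'$ operations.

We simulate $\delta'$ using $V$ operations. A state consists of a state of $\delta'$ and a buffer of fewer than $b$ operations. Each operation is appended to the buffer. When the buffer reaches length $b$, it is applied as one operation of $\delta'$ and emptied. There are at most $N'V'\le N$ states.

Condition on the initial buffer length and the final buffer contents of every problem. Each problem is then a uniform problem for $\delta'$ of no greater length, and its trace is computable from its trace under $\delta'$. The test problem has some length $T'\ge1$ with $|T'-T/b|\le1$.

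Put $k=\lceil T'/t\rceil$. This is bounded in terms of $K$ and $\varepsilon$, and $k\ge T/(bt)-1$. Hence
$$N'V'^{\,k}\ge\frac{NV^{T/t}}{2V'^{\,2}}\ge\tfrac12N^{1-\varepsilon/4}V^{T/t}\ge\tfrac12N^{3\varepsilon/4}\,S.$$
Apply Theorem 2 to $\delta'$, with $g$ the identity. If $\gamma'$ is small enough in terms of $K$ and $\varepsilon$, its hypotheses hold, and each of the four terms in its bound is $o(N^{-\gamma'})$. $\blacksquare$

*Proof of Corollary 3.* In the proof of Theorem 2, a $j$-tuple of traces is computed from $x$ by a decision tree of depth at most $j(k-1)$. The proof therefore applies with $d=j(k-1)$, and with $jk$ in place of $k$ in the definitions of $q$ and $\gamma$. The definition of a deep problem and the bound (7) are unchanged.

For the upper bound, perform up to $j$ consecutive lookups of Theorem 1 in one step. A tuple of traces contributes its last state if the traces match the next blocks, the first starts at the current state, and each later one starts where its predecessor ends. All other tuples contribute 0. $\blacksquare$
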